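# The Worst-Case Price of Model Uncertainty for a Homogeneous Treatment Effect: From Root-n to Cube-Root-n, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that each of several candidate models permits $\sqrt n$-consistent estimation of a homogeneous treatment effect, and that the correct one is unknown. We determine how much accuracy can be lost. The treatment is binary, the outcome is bounded, and overlap is strict. A model consists of an arbitrary class of outcome regressions and an arbitrary class of propensity scores, which vary independently, and it leaves the covariate distribution unrestricted. We show that least squares on two residuals, with a suitable first stage, attains the rate $n^{-1/3}$ on all candidates simultaneously, up to logarithms. The exponent is sharp. We construct two models with convex classes such that ordinary least squares is uniformly $\sqrt n$-consistent in each, while no estimator improves on $n^{-1/3}$ over their union by more than logarithms. For $K\ge2$ candidates with a common root-$n$ risk bound, the worst-case minimax risk is $\min\{1,n^{-1/3}+(\log K)/n\}$, up to logarithms of $n$.

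**KEYWORDS**

aggregation; causal inference; minimax risk; multiple robustness; partially linear model

## 1. Introduction

An observational study rarely comes with a known model for the outcome or for treatment assignment. Zhang et al. (2023) therefore sought a model-free estimator of a homogeneous treatment effect. They regress the outcome residual on the treatment residual, as in Robinson (1988). They prove $\sqrt n$-consistency under empirical process conditions, when the mean and propensity scores are estimated at rates $O_p(n^{-1/4})$ and $o_p(n^{-1/4})$.

Some restriction is unavoidable (Robins and Ritov, 1997), but many different restrictions suffice. One score may be known and the other arbitrary. Both may be moderately smooth, with neither estimable at rate $n^{-1/4}$ (Donald and Newey, 1994). Each restriction has its own estimator. The strongest realistic meaning of "model-free" is thus that the analyst need not know which restriction holds. This raises the following question.

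> If each candidate model permits $\sqrt n$-consistent estimation, for whatever reason, what can be achieved without knowing which candidate is correct?

In prediction, choosing among $K$ candidates adds only $(\log K)/n$ to the squared error (Tsybakov, 2003; van der Laan et al., 2007). For treatment effects, the available answers concern particular kinds of candidates. Multiply robust estimators combine parametric models (Han and Wang, 2013). Liu et al. (2021) adapt over Hölder classes. Cui and Tchetgen Tchetgen (2024) select learners by a pseudo-risk.

For general function classes, Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) improve on the product rate of Chernozhukov et al. (2018). Their sharp rates are expressed through the approximation and stochastic errors of given learners, and the last paper names adaptation as an open direction. These results do not compare one estimator with the true minimax risk of each of several arbitrary models. Unions of convex models are understood for linear functionals in Gaussian noise (Cai and Low, 2004), but confounding bias is bilinear in the nuisance functions.

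We answer the question for bounded outcomes, strict overlap, independently varying nuisance classes, and an unrestricted covariate distribution. Up to logarithms, the rate $n^{-1/3}$ is always attainable, and with two candidates it can already be the best possible. Hence no general selection or combination rule preserves $\sqrt n$-consistency. The attaining estimator uses the least-squares formula of Zhang et al. with a different first stage.

The proofs borrow several ideas. The upper bound uses the mutual fat-shattering dimension of Hu and Peale (2023), counting arguments of Alon et al. (1997, 2021), and defensive forecasting (Vovk et al., 2005). The forecasts are multiaccurate in the sense of Hébert-Johnson et al. (2018). The random-sign priors resemble those of Robins et al. (2009) and Zeng et al. (2024). The lower bound uses the soft-covering idea of Wyner (1975), and its alternating layers of confounders recall the repeated Simpson reversals in Pearl (2014).

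Section 2 describes the estimator and Section 3 states the results. Section 4 constructs the two models that cannot be combined, and Section 5 concludes. Proofs are in the Appendix.

## 2. Method

### 2.1. Notation and Causal Assumptions

We observe $n$ independent copies of $(X,A,Y)$. The covariate $X$ lies in a measurable space $\mathcal X$, the treatment $A$ is binary, and $|Y|\le3$. Assume consistency, mean ignorability, and homogeneity in the form $E\{Y(1)-Y(0)\mid X\}=\tau$. Then

$$E(Y\mid A,X)=g(X)+\tau A. \tag{1}$$

The propensity score is $\pi(X)=pr(A=1\mid X)$, and the mean score is $m=g+\tau\pi$. Throughout,

$$|g|\le1,\qquad |\tau|\le1,\qquad \kappa\le\pi\le1-\kappa$$

for a fixed $\kappa\in(0,1/4]$.

Given classes $\mathcal G$ and $\Pi$ of such functions, the *model* $\mathcal M(\mathcal G,\Pi)$ consists of all laws as above with $g\in\mathcal G$ and $\pi\in\Pi$. Any $g$ may be paired with any $\pi$, and the law of $X$ is arbitrary. For measurability only, each class is assumed to have a countable subclass that approximates every member arbitrarily well on every finite set.

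For a set of laws $\mathcal M$, define

$$\mathcal R_n(\mathcal M)=\inf_T\sup_{P\in\mathcal M}E_P|T-\tau|,$$

where $T$ ranges over all estimators. A model is *root-$n$ with constant $B$* if $\mathcal R_n\le Bn^{-1/2}$ for all $n$. Examples include a finite-dimensional linear $\mathcal G$ with arbitrary $\Pi$, and a known $\pi$ with arbitrary $\mathcal G$.

Norms are Euclidean for vectors and operator norms for matrices. The constants $c$ and $C$ may change from line to line.

### 2.2. Motivation

If $\hat m$ and $\hat\pi$ are chosen before $(A,Y)$ is seen, then (1) gives

$$E\big[(A-\hat\pi)\{Y-\hat m-\tau(A-\hat\pi)\}\mid X\big]=\{\pi(X)-\hat\pi\}\{g(X)-\hat m+\tau\hat\pi\}. \tag{2}$$

Only the signed sum of these products needs to be small. This matters because neither score need be estimable in a union of root-$n$ models.

We first need a property that every root-$n$ model has. A class $\mathcal H$ *$a$-shatters* a finite set $S$ if there are thresholds $r(x)$ such that, for every $\sigma\in\{\pm1\}^S$, some $h\in\mathcal H$ satisfies $\sigma(x)\{h(x)-r(x)\}\ge a$ on $S$. Let $D(a,b)$ be the supremum of the sizes of sets that are both $a$-shattered by $\mathcal G$ and $b$-shattered by $\Pi$. Put

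$$\rho_n=\max\Big[n^{-1},\ \sup\big\{ab:\ a,b\in(0,1],\ D(a,b)\ge n\max(a,b)^2\big\}\Big]. \tag{3}$$

We show that root-$n$ estimability forces $D(a,b)\lesssim(ab)^{-2}$, and hence $\rho_n\lesssim n^{-1/3}$, up to logarithms. We then show that a single first stage reduces the average of (2) to about the $\rho_n$ of whichever candidate is correct.

### 2.3. Two-Stage Estimation

Let $\mathcal M_1,\mathcal M_2,\ldots$ be finitely or countably many models, with weights $w_k>0$ satisfying $\sum_k w_k\le1$. Fix the observed covariates, and let $\Omega=[-2,2]\times[0,1]$.

A *test* is a sequence $\phi=(\phi_1,\ldots,\phi_n)$ of continuous functions from $\Omega$ to $[-1,1]$. The Appendix constructs a finite family of tests from the covariates and the candidate classes. Their weights $w(\phi)$ sum to at most one.

**Stage 1.** Let $\Gamma=\{\pm2^{-j}:j\in\mathbb Z,\ 4\le j\le4+\log_2n\}$, and write $Z_i=(Y_i,A_i)$. For each test $\phi$, coordinate $c\in\{1,2\}$ and $\lambda\in\Gamma$, start with $W_0(\phi,c,\lambda)=w(\phi)/(2|\Gamma|)$. For $i=1,\ldots,n$, define $H_i:\Omega\to\mathbb R^2$ by

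$$H_{ic}(f)=\sum_{\phi,\lambda}W_{i-1}(\phi,c,\lambda)\,\lambda\phi_i(f).$$

Let $f_i=(\hat m_i,\hat\pi_i)$ be the lexicographically smallest fixed point of $f\mapsto\operatorname{Proj}_\Omega\{f+H_i(f)\}$. A fixed point exists by Brouwer's theorem. Then update

$$W_i(\phi,c,\lambda)=W_{i-1}(\phi,c,\lambda)\{1+\lambda\phi_i(f_i)(Z_{ic}-f_{ic})\}.$$

**Stage 2.** Compute

$$\hat\tau=\frac{\sum_{i=1}^n(Y_i-\hat m_i)(A_i-\hat\pi_i)}{\sum_{i=1}^n(A_i-\hat\pi_i)^2}. \tag{4}$$

All ratio estimators in this paper are truncated to $[-1,1]$ and set to zero when the denominator vanishes.

**Remark 1:** The procedure uses only the candidate classes and their weights. It needs neither their minimax rates nor estimators that attain those rates.

## 3. Asymptotic Properties

All models in this section are as defined in Section 2.1.

**Theorem 3.1.** *Suppose that, for some $k$, $B\ge1$ and $s\in(0,1/2]$, we have $\mathcal R_\nu(\mathcal M_k)\le B\nu^{-s}$ for all sample sizes $\nu$. Then, for $n\ge3$, the estimator (4) satisfies*

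$$\sup_{P\in\mathcal M_k}E_P|\hat\tau-\tau|\le C\left\{n^{-s/(2-s)}(\log n)^3+\frac{\log(1/w_k)}n\right\},$$

*where $C$ depends only on $\kappa$, $B$ and $s$. In particular, the risk is $O\{n^{-1/3}(\log n)^3\}$ on every root-$n$ model in the list.*

**Theorem 3.2.** *There are a countable space $\mathcal X$, a convex class $\mathcal G$, and convex classes $\Pi_0,\Pi_1$ with values in $[1/4,3/4]$, none depending on $n$, such that the following hold with universal constants.*

*(i) For each $\iota\in\{0,1\}$, an ordinary least-squares estimator $\tilde\tau_\iota$, with adjustment variables determined by $X_1,\ldots,X_n$, satisfies*

$$\sup_{P\in\mathcal M(\mathcal G,\Pi_\iota)}E_P(\tilde\tau_\iota-\tau)^2\le C/n\qquad\text{for all }n.$$

*(ii) For all sufficiently large $n$,*

$$\mathcal R_n\{\mathcal M(\mathcal G,\Pi_0)\cup\mathcal M(\mathcal G,\Pi_1)\}\ge c\,n^{-1/3}(\log n)^{-6}.$$

Let $\mathcal R_n^*(K,B)$ be the supremum of $\mathcal R_n(\mathcal M_1\cup\cdots\cup\mathcal M_K)$ over all covariate spaces and all lists of $K$ models that are root-$n$ with constant $B$.

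**Corollary 3.3.** *There are universal $B_0$ and $n_0$ such that, for $B\ge B_0$, $n\ge n_0$ and every $K\ge2$,*

$$c\min\left\{1,\frac{n^{-1/3}}{(\log n)^6}+\frac{\log K}n\right\}\le\mathcal R_n^*(K,B)\le C\min\left\{1,n^{-1/3}(\log n)^3+\frac{\log K}n\right\},$$

*where $c$ is universal and $C$ depends only on $\kappa$ and $B$.*

Thus the second candidate changes the worst-case exponent from $1/2$ to $1/3$. Further candidates, up to $\exp(n^{2/3})$ of them, leave it unchanged.

**Remark 2:** Neither structural assumption on the models can be dropped. For a sign function $\sigma$, put

$$\pi_\sigma=\tfrac12+\tfrac14\sigma,\qquad g_\sigma=\pi_\sigma-\tfrac38.$$

Take $X$ uniform on $[0,1]$ and $Y\in\{\pm3\}$. Let $\sigma$ take independent fair signs on a partition into equal intervals. As the partition is refined, data generated by $(\pm g_\sigma,\pi_\sigma,\tau)$ become indistinguishable from data generated by $(0,1/2,\tau\pm1/4)$.

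- *Linked nuisance functions.* Each of the families $\{(g_\sigma,\pi_\sigma)\}$ and $\{(-g_\sigma,\pi_\sigma)\}$ is root-$n$, since $EY=\pm(EA-3/8)+\tau EA$. Their union has no uniformly consistent estimator.
- *A restricted covariate law.* If $X$ is known to be uniform, each of the models "$g=0$ on the left half" and "$g=0$ on the right half" is root-$n$. Applying the construction on the unrestricted halves makes $\tau=0$ in the first indistinguishable from $\tau=1/4$ in the second.

## 4. A Case Study: Two Models That Cannot Be Combined

We now construct the classes of Theorem 3.2. They contain layers of confounders of increasing dimension, whose biases alternate in sign. As regressors are added, the bias of least squares crosses zero repeatedly. Within either model the crossing points can be computed. Their positions depend on a last layer that the data cannot resolve, and the two models differ only in that layer.

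The space $\mathcal X$ is a disjoint union of blocks $\mathcal X_d$, one for each sufficiently large power of two $d$. For one block, set

$$|\mathcal X_d|=N=d^4,\quad L=\log d,\quad \gamma=d^{-1/4}L^{-4},\quad \Lambda=\lceil L^3\rceil,\quad p_j=\Lambda^j.$$

Let $r$ be the smallest even integer with $p_r\ge N$. For large $d$, we have $r+1\le L$.

For $j\le r$, choose an $N\times p_j$ matrix $\Phi_j$ with entries $\pm p_j^{-1/2}$, and put $\Phi_{r+1}=I_N$. Write $\Phi_{j,S}$ for the rows indexed by $S\subseteq\mathcal X_d$. The Appendix shows that the matrices can be chosen so that

$$\|\Phi_{j,S}\|^2\le C(1+|S|L/p_j)\qquad\text{for all }S\text{ and }j\le r+1. \tag{5}$$

A *seed* $\zeta=(\zeta_1,\ldots,\zeta_{r+1})$ consists of vectors of independent fair signs, of dimensions matching these matrices. It defines functions on $\mathcal X_d$ by

$$U=\sum_{j=1}^{r}\Phi_j\zeta_j+\zeta_{r+1},\qquad V^\iota=\sum_{j=1}^r(-1)^j\Phi_j\zeta_j-c_\iota\zeta_{r+1}, \tag{6}$$

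where $c_0=1/3$ and $c_1=2/3$. A seed is *retained* if both sums over $j\le r$ in (6) are bounded by $4L$ in absolute value at every point.

Draw $2^d$ independent seeds, and fix a realization satisfying Lemmas A.5 and A.6. Each retained seed gives generators $\gamma U$ and $1/2+\gamma V^\iota$, with $U$ and $V^\iota$ extended by zero outside their block. Over all blocks and retained seeds, define

$$\mathcal G=\operatorname{conv}\{\gamma U\}+[-1/2,1/2],\qquad \Pi_\iota=\operatorname{conv}\{1/2+\gamma V^\iota\}.$$

Here $[-1/2,1/2]$ stands for constant functions. For retained seeds and large $d$,

$$\gamma|U(x)|,\ \gamma|V^\iota(x)|\le5\gamma L\le d^{-1/4}\le1/4, \tag{7}$$

so the classes have the required ranges.

## 5. Final Remarks

Under the assumptions of Section 2.1, uncertainty among finitely many root-$n$ models never destroys uniform consistency, but it can destroy $\sqrt n$-consistency. The loss occurs even when the candidates share an outcome class and differ only in the propensity class.

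The result concerns the worst case. Its lower bound uses specially constructed classes, and particular lists can be easier. For example, Lemma A.4 retains the root-$n$ rate on each candidate with $\rho_n\log^2n=O(n^{-1/2})$.

Three matters remain open. The logarithmic factors in the two bounds differ. The exponent $s/(2-s)$ is proved sharp only at $s=1/2$. Finally, Stage 1 may involve exponentially many tests, so we establish statistical attainability and make no claim of computational efficiency.

## Appendix

We repeatedly use the following bound. Suppose two priors on a set of laws have effects $\tau_0$ and $\tau_1$, and their $n$-sample mixtures are at total variation distance $\Delta$. Then

$$\mathcal R_n\ge|\tau_1-\tau_0|(1-\Delta)/2. \tag{8}$$

This follows by integrating $|T-\tau_0|+|T-\tau_1|\ge|\tau_1-\tau_0|$ against the minimum of the two mixture densities.

### Proof of Theorem 3.1

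**Lemma A.1.** *If $\mathcal R_\nu\{\mathcal M(\mathcal G,\Pi)\}\le B\nu^{-s}$ for all $\nu$, with $B\ge1$ and $s\in(0,1/2]$, then, for $a,b\in(0,1]$ and $n\ge3$,*

$$D(a,b)\le C(ab)^{2-2/s}\log^2\{e/(ab)\},\qquad \rho_n\le C\{(\log n)^2/n\}^{s/(2-s)}.$$

*Proof.* Put $\delta=ab/3$, $\nu=\lceil(8B/\delta)^{1/s}\rceil$ and $\eta=1/(32\nu)$. Then $\nu\delta^2\ge1$ and $\eta\le\min(a,b)/2$. Consider a set of $N_0\ge1$ points shattered as in the definition of $D(a,b)$.

*Step 1: reduction to two values at each point.* We adapt the count of Alon et al. (1997). For each sign pattern, choose $g$ and $\pi$ that both realize it. Round each coordinate, with error at most $\eta$, to a grid of $Q\le(3/\eta)^2$ points in $[-1,1]\times[\kappa,1-\kappa]$.

Call two grid points *far* if they differ by at least $a$ in the first coordinate and at least $b$ in the second. The $2^{N_0}$ rounded pairs form a *separated* family, meaning that any two members are far at some point. A *cube* of a family is a nonempty set of points, with two far values specified at each, such that every selection of these values occurs in the family.

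Let $t(M)$ be the least number of cubes in a separated family with at least $M$ members. Clearly $t(2)\ge1$. Put $J=2N_0Q^2$, and split a family of $JM$ members into pairs. At least $M$ pairs are far at the same point $x$ with the same two values. This gives two subfamilies of size $M$, each constant at $x$. Their cubes avoid $x$, and a cube common to both extends to a further cube containing $x$. Hence $t(JM)\ge2t(M)$.

Our family therefore has at least $2^{\lfloor(N_0-1)/\log_2J\rfloor}$ cubes. At most $J^N$ cubes have $N$ or fewer points. So the largest cube has $N\ge\max\{1,N_0/(\log_2J)^2-1\}$ points, which gives

$$N_0\le2N(\log_2J)^2. \tag{9}$$

*Step 2: a large cube hides the effect.* Suppose $N\ge C_1\nu^2\delta^2$, where $C_1\ge1$ is large. Then $N\ge\nu$. Let $X$ be uniform on the points of the cube, and let $Y\in\{\pm3\}$.

At a given point, write the two values of $g$ as $\bar g\pm\alpha$ and those of $\pi$ as $\bar\pi\pm\beta$, where $\alpha\ge a/2$ and $\beta\ge b/2$. Set $\pi=\bar\pi+\beta\sigma$ and $g=\bar g+\alpha\sigma'$, with sign pairs $(\sigma,\sigma')$ independent across points. Since the classes vary independently, every resulting pair $(g,\pi)$ is within $\eta$ of a member of $\mathcal G\times\Pi$ on the cube.

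Under the first prior, $\tau=0$ and the signs are uniform. Under the second, $\tau=\delta$ and the signs have probabilities $(1+q\sigma\sigma'+q'\sigma')/4$, where

$$q=-\frac{\delta\bar\pi(1-\bar\pi)}{\alpha\beta},\qquad q'=-\frac{\delta\bar\pi}{\alpha}.$$

These are probabilities because $|q|+|q'|\le3\delta/(ab)=1$. Between the priors, the changes in $EA$, $EY$ and $E(AY)$ at the point are

$$0,\qquad \alpha q'+\delta\bar\pi=0,\qquad \bar\pi\alpha q'+\alpha\beta q+\delta\bar\pi=0.$$

Thus a single observation has the same law under both.

Now consider $j\ge2$ observations at one point. The probability $F(g,\pi,\tau)$ of a given outcome sequence is a product of $j$ factors in $[\kappa/6,1]$. It satisfies $|\partial_gF|,|\partial_\tau F|\le j$ and $|\partial_g\partial_\pi F|\le j^2$. The two mixture probabilities therefore differ by at most

$$j\delta+|q|\alpha\beta j^2+|q'|\alpha j\le3j^2\delta.$$

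Their chi-squared divergence, and hence their Kullback–Leibler divergence, is at most $C^j\delta^2$.

Given the covariates, these divergences add over points. For $\nu$ observations, the total Kullback–Leibler divergence is at most

$$N\sum_{j\ge2}\frac{(\nu/N)^j}{j!}C^j\delta^2\le\frac{C'\nu^2\delta^2}{N}.$$

For large $C_1$, Pinsker's inequality bounds the total variation distance by $1/8$. Replacing the rounded functions by class members changes each mixture by at most $2\nu\eta=1/16$. By (8), $\mathcal R_\nu\ge3\delta/8$, which contradicts $B\nu^{-s}\le\delta/8$.

Hence $N<C_1\nu^2\delta^2$. Inequality (9) first gives $N_0\le C\nu^3$ and then $N_0\le C\nu^2\delta^2\log^2\nu$. This is the first claim.

Finally, suppose $ab\ge1/n$ and $D(a,b)\ge n\max(a,b)^2\ge nab$. The first claim gives $(ab)^{2/s-1}\le C(\log n)^2/n$, which proves the second. □

For the rest of this proof, condition on the covariates and write $g_i=g(X_i)$ and $\pi_i=\pi(X_i)$.

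**Lemma A.2.** *Let $a,b\in[1/n,1]$ and $D(a,b)\le D_0$, where $D_0\ge1$. Then $\mathcal G\times\Pi$ has a partition into at most $\exp(CD_0\log^2n)$ cells with the following property. For every cell and every $i$, either the values $g_i$ have range at most $9a$, or the values $\pi_i$ have range at most $9b$.*

*Proof.* Let $\mathcal Z$ consist of all $z=(i,y,y',\epsilon)$ with $y\in a\mathbb Z\cap[-1,1]$, $y'\in b\mathbb Z\cap[0,1]$ and $\epsilon=\pm1$. Then $|\mathcal Z|\le Cn^3$. Give $(g,\pi)$ the label $\sigma\in\{\pm1\}$ at $z$ if

$$\sigma(g_i-y)\ge a\quad\text{and}\quad\sigma\epsilon(\pi_i-y')\ge b,$$

and leave it unlabelled if neither sign qualifies.

Call a subset of $\mathcal Z$ shattered if all its sign patterns occur. Such a subset involves distinct covariate values, because two ordered thresholds at one value cannot produce all four patterns. Its size is therefore at most $D_0$.

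We use the halving argument of Alon et al. (2021). For a subfamily $\mathcal F$, let $\operatorname{sh}(\mathcal F)$ count its shattered subsets, including the empty set when $\mathcal F\ne\varnothing$. Let $\mathcal F_{z,\pm}$ be the members labelled $\pm1$ at $z$. A set shattered by both of these remains shattered by $\mathcal F$ when $z$ is added. Hence

$$\operatorname{sh}(\mathcal F)\ge\operatorname{sh}(\mathcal F_{z,+})+\operatorname{sh}(\mathcal F_{z,-}).$$

Given $(g,\pi)$, start with the whole family and visit $\mathcal Z$ in a fixed order. At $z$, guess the sign with the larger count, breaking ties in favor of $+$. If $(g,\pi)$ has the opposite label, record $z$ and restrict the family to that label.

Each record at least halves the count, which starts at no more than $(|\mathcal Z|+1)^{D_0}$ and stays positive. So there are at most $D_0\log_2(|\mathcal Z|+1)$ records. Partition the pairs by their record sets. This gives the stated number of cells. Members of one cell follow the same guesses, so they never have opposite labels.

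Consequently, no two members of a cell differ at $i$ both by at least $3a$ in $g_i$ and by at least $3b$ in $\pi_i$. Suppose two members differ by more than $6a$ in $g_i$. Every member then differs by more than $3a$ from one of them, so its $\pi_i$ is within $3b$ of that one's. The two are themselves within $3b$ in $\pi_i$. Thus the range of $\pi_i$ is at most $9b$. □

**Construction of the tests.** Use only the candidates with $w_k\ge e^{-n}$ and $\rho_n\le1/2$. There are finitely many. For the others, the bound of Lemma A.4 holds by truncation.

Fix a candidate that is used, and write $\rho=\rho_n$. Set

$$\theta_\ell=2^\ell\sqrt{2\rho},\qquad \varepsilon_\ell=2^{-\ell}\sqrt{2\rho},\qquad \ell=0,\ldots,\ell_*,$$

where $\ell_*\le C\log n$ is the last index with $\theta_\ell\le1$. Since $\theta_\ell\varepsilon_\ell>\rho$, definition (3) shows that $D(\theta_\ell,\varepsilon_\ell)$ and $D(\varepsilon_\ell,\theta_\ell)$ are both less than $n\theta_\ell^2$.

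Apply Lemma A.2 to these pairs of scales, and take common refinements over the levels up to $\ell$. This yields nested partitions $\mathcal P_\ell$ with

$$\log|\mathcal P_\ell|\le Cn\theta_\ell^2\log^2n.$$

For a cell at level $\ell$, let $I_i^\ell$ and $J_i^\ell$ be the smallest closed intervals containing its values $g_i$ and $\pi_i$. Their lengths satisfy

$$|J_i^\ell|>9\theta_\ell\ \Rightarrow\ |I_i^\ell|\le9\varepsilon_\ell,\qquad |I_i^\ell|>9\theta_\ell\ \Rightarrow\ |J_i^\ell|\le9\varepsilon_\ell. \tag{10}$$

To make these choices measurable, carry them out on the countable subclasses. There are finitely many cells and the intervals are closed, so every true pair still lies in the intervals of some nested chain of cells.

Along a chain, put $S=\{i:|I_i^0|\le9\varepsilon_0\}$. For $i\notin S$, (10) gives $|J_i^0|\le9\varepsilon_0$. For $i\in S$, let $T_i$ be the first level with $|J_i^\ell|\le9\theta_\ell$. For $i\notin S$, let it be the first level with $|I_i^\ell|\le9\theta_\ell$. Such a level exists because $\theta_{\ell_*}>1/2$.

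Fix $t\in n^{-1}\mathbb Z\cap[-1,1]$. For $(\hat m,\hat\pi)\in\Omega$, write $\hat g=\hat m-t\hat\pi$ and define

$$u_i^\ell=\operatorname{Proj}_{I_i^\ell}(\hat g)-\hat g,\qquad v_i^\ell=\operatorname{Proj}_{J_i^\ell}(\hat\pi)-\hat\pi.$$

Each combination of a level, a cell and a value of $t$ contributes four tests:

- At every level, include $u_i^\ell/4$ and $v_i^\ell$.
- At level zero, also include $1\{i\in S\}u_i^0/4$ and $1\{i\notin S\}v_i^0$.
- At a level $\ell\ge1$, also include

$$\frac{1\{i\in S,\,T_i\ge\ell\}(u_i^\ell-u_i^{\ell-1})}{18\varepsilon_\ell},\qquad \frac{1\{i\notin S,\,T_i\ge\ell\}(v_i^\ell-v_i^{\ell-1})}{18\varepsilon_\ell}.$$

These functions are continuous and are determined by the cell and its ancestors. They are bounded by one; for the last pair this follows from (10) and nesting.

Give each test the weight $w_k/\{4(\ell_*+1)(2n+1)|\mathcal P_\ell|\}$. The weights sum to at most one. With $\omega=\log(1/w_k)$, a test at level $\ell$ satisfies

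$$\log\{n/w(\phi)\}\le h_\ell:=Cn\theta_\ell^2\log^2n+\omega. \tag{11}$$

From now on, a test also denotes the vector of its values at the actual forecasts.

**Lemma A.3.** *With conditional probability at least $1-2/n$, every test satisfies*

$$|\langle\phi,m-\hat m\rangle|+|\langle\phi,\pi-\hat\pi\rangle|\le C(\sqrt h\,\|\phi\|+h),\qquad h=\log\{n/w(\phi)\}.$$

*Proof.* Let $\mu_i=(m(X_i),\pi_i)\in\Omega$. The fixed-point property gives $\langle H_i(f_i),\mu_i-f_i\rangle\le0$. Hence the sum of all the $W_i$ is a nonnegative supermartingale.

Define $W_i'$ with the same starting values and with update factors $1-\lambda\phi_i(Z_{ic}-\mu_{ic})$. Their sum is a nonnegative martingale. By Markov's inequality, both sums are at most $n$ at time $n$, with probability at least $1-2/n$.

Every update factor is within $5/16$ of one. Apply $\log(1+y)\ge y-y^2$ to both products and add. This gives

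$$\lambda\sum_i\phi_i(\mu_{ic}-f_{ic})\le Ch+50\lambda^2\|\phi\|^2.$$

Use both signs of $\lambda$, with $|\lambda|$ within a factor of two of $\min(1/16,\sqrt h/\|\phi\|)$. The grid $\Gamma$ contains such values because $\|\phi\|\le\sqrt n$ and $h\ge1$. □

**Lemma A.4.** *For every candidate $\mathcal M_k$, with its own $\rho_n$,*

$$\sup_{P\in\mathcal M_k}E_P|\hat\tau-\tau|\le C\{n^{-1/2}+\rho_n\log^2n+n^{-1}\log(1/w_k)\}.$$

*Proof.* Take a chain whose intervals contain the true values, and a grid point $t$ with $|t-\tau|\le1/n$. Put $u=g-\hat m+t\hat\pi$ and $v=\pi-\hat\pi$. Since

$$u=(m-\hat m)-tv+(t-\tau)\pi,$$

the bound of Lemma A.3 also holds for $|\langle\phi,u\rangle|+|\langle\phi,v\rangle|$. Work on the event of that lemma.

Projection onto an interval containing the truth gives $u_i^\ell u_i\ge(u_i^\ell)^2$. Thus $\|u^\ell\|^2\le C(\sqrt{h_\ell}\|u^\ell\|+h_\ell)$, and the same holds for $v^\ell$. Hence

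$$\|u^\ell\|^2+\|v^\ell\|^2\le Ch_\ell. \tag{12}$$

For $i\in S$, write

$$u_i=u_i^0+\sum_{\ell=1}^{T_i}(u_i^\ell-u_i^{\ell-1})+(u_i-u_i^{T_i}).$$

Multiply by $v_i$ and sum over $S$. By Lemma A.3 and (12), the first term contributes at most $Ch_0$ in absolute value. The increment at level $\ell$ contributes at most $C\varepsilon_\ell(\sqrt{nh_\ell}+h_\ell)$.

For the last term, (10) and the definition of $T_i$ give

$$|u_i-u_i^{T_i}|\le18\varepsilon_{T_i},\qquad |v_i|\le|v_i^{T_i}|+9\theta_{T_i}.$$

By (12) and the Cauchy–Schwarz inequality, it contributes at most $C\sum_\ell\varepsilon_\ell\sqrt{nh_\ell}+Cn\rho$.

Outside $S$, interchange the roles of $u$ and $v$. Altogether,

$$|\langle u,v\rangle|\le C\Big\{h_0+\sum_\ell\varepsilon_\ell(\sqrt{nh_\ell}+h_\ell)\Big\}\le C(n\rho\log^2n+\omega). \tag{13}$$

The last step uses (11), $\varepsilon_\ell\theta_\ell=2\rho$, $\sum_\ell\theta_\ell\le2$, $\sum_\ell\varepsilon_\ell\le2\sqrt{2\rho}$ and $\ell_*\le C\log n$. Off the event of Lemma A.3, we still have $|\langle u,v\rangle|\le4n$.

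Before truncation, $\hat\tau-\tau$ is the ratio of $\sum_i\xi_i$ to $\sum_i(A_i-\hat\pi_i)^2$, where

$$\xi_i=(A_i-\hat\pi_i)\{Y_i-\hat m_i-\tau(A_i-\hat\pi_i)\}.$$

These terms are bounded. By (2), the mean of $\xi_i$ given the past is within $1/n$ of $u_iv_i$. Martingale orthogonality and (13) give

$$E\Big|\sum_i\xi_i\Big|\le C(\sqrt n+n\rho\log^2n+\omega).$$

Each term of the denominator has conditional mean at least $\kappa/2$. By Chebyshev's inequality, the denominator is below $n\kappa/4$ with probability at most $C/n$. On that event, truncation bounds the error by two. □

Lemmas A.1 and A.4 prove Theorem 3.1. □

### Proof of Theorem 3.2

We use two published inequalities for independent fair signs.

- A $\nu\times p$ sign matrix has norm at most $C(\sqrt\nu+\sqrt p+y)$ with probability at least $1-2e^{-y^2}$ (Vershynin, 2018, Theorem 4.4.5).
- For a sign vector $\zeta$ and a fixed matrix $M$ with Frobenius norm $\|M\|_F$, the Hanson–Wright inequality gives $|\zeta^\top M\zeta-\operatorname{tr}M|\le C(\|M\|_F\sqrt y+\|M\|y)$ with probability at least $1-2e^{-y}$ (Rudelson and Vershynin, 2013).

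Apply the first with $y^2=3\nu\log N$, and take a union bound over $j\le r$, $\nu\ge1$, and the at most $N^\nu$ subsets of size $\nu$. This shows that matrices satisfying (5) exist, and we fix them. Index the seeds by $e\le2^d$, and call their functions $U_e$ and $V_e^\iota$.

**Lemma A.5.** *With probability tending to one as $d\to\infty$, the seeds have the following property. For each $\iota$ and every $S\subseteq\mathcal X_d$ of size $\nu\ge d$, there is an orthogonal projection $R$ on $\mathbb R^S$ with $R\mathbf1=0$, $\operatorname{tr}R\ge\nu/2$ and*

$$|U_e^\top RV_{e'}^\iota|\le CL^8\sqrt{\nu d}\qquad\text{for all }e,e'. \tag{14}$$

*Proof.* Fix $S$ and $\iota$, and restrict all vectors to $S$. Let $q$ be the largest integer with $p_{q+2}\le\nu$. Then $1\le q\le r-2$ and $p_q>\nu/\Lambda^3$.

Put $\Sigma_j=\Phi_{j,S}\Phi_{j,S}^\top$, so that $\operatorname{tr}\Sigma_j=\nu$. Let $a_j=(-1)^j$ for $j\le r$, and let $a_{r+1}=-c_\iota$. By (5),

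$$\sum_{j>q}\|\Sigma_j\|\le CL^2\nu/p_{q+1}\le CL^8,\qquad \sum_{j>q+1}\|\Sigma_j\|\le CL^2\nu/p_{q+2}. \tag{15}$$

*Step 1: finding a crossing point.* Let $\mathcal E$ be a set of at most $p_q$ seed indices. Start with the span of $\mathbf1$, the columns of $\Phi_{1,S},\ldots,\Phi_{q,S}$, and the vectors $U_e,V_e^\iota$ for $e\in\mathcal E$. Its dimension is at most $4p_q$. Add the columns of $\Phi_{q+1,S}$ one at a time. The final dimension is at most $2p_{q+1}\le\nu/2$.

At each step, let $R$ project onto the orthogonal complement, and put

$$\psi(R)=\sum_{j>q}a_j\operatorname{tr}(R\Sigma_j).$$

Removing a space of dimension $p$ reduces $\operatorname{tr}\Sigma_j$ by at most $p\|\Sigma_j\|$. By (15), the initial value of $\psi$ is within $CL^2\nu/\Lambda\le\nu/6$ of $\nu\sum_{j>q}a_j$. At the end $R\Sigma_{q+1}=0$, so the final value is within $\nu/6$ of $\nu\sum_{j>q+1}a_j$.

The two sums of coefficients are $-c_\iota$ and $1-c_\iota$, in some order. Therefore $\psi$ changes sign along the way. One step changes it by at most $CL^8$. Let $R_{\mathcal E}$ be the first projection in the sequence with $|\psi(R_{\mathcal E})|\le CL^8$. It depends on the seeds only through those in $\mathcal E$.

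*Step 2: a fresh pair of seeds.* Suppose $e,e'\notin\mathcal E$, and condition on the seeds in $\mathcal E$. Then $U_e^\top R_{\mathcal E}V_{e'}^\iota$ is a quadratic form in independent signs. Its mean is $\psi(R_{\mathcal E})$ if $e=e'$ and zero otherwise.

The projection annihilates the layers $j\le q$. By (15), the matrix of the form has norm at most $CL^8$. It has rank at most $\nu$, so its Frobenius norm is at most $CL^8\sqrt\nu$. Apply Hanson–Wright with $y=4d\le4\nu$. For a suitable universal constant, the pair violates (14) with conditional probability at most $2^{-3d}$.

*Step 3: absorbing the exceptions.* Start with $\mathcal E=\varnothing$. While some pair $e,e'\notin\mathcal E$ violates (14) for $R_{\mathcal E}$, add both indices to $\mathcal E$ and recompute the projection.

Put $k=\lceil3\nu(\log_2N)/d\rceil$. For large $d$,

$$2k\le C\nu L/d\le\nu/\Lambda^3<p_q,$$

so Step 1 applies throughout the first $k$ rounds.

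There are at most $2^{2dk}$ sequences of $k$ pairs. By successive conditioning in Step 2, a specified sequence of fresh pairs produces $k$ violations with probability at most $2^{-3dk}$. Thus the procedure lasts $k$ rounds with probability at most $2^{-dk}\le N^{-3\nu}$. Summing over $S$ and $\iota$ gives at most $2\sum_{\nu\ge1}N^{-2\nu}$, which tends to zero.

On termination, all pairs outside $\mathcal E$ satisfy (14). If either index is in $\mathcal E$, the left side of (14) is zero. □

Set $\tau_\iota=4c_\iota\gamma^2$. For a retained seed $\zeta$, let $P_\zeta^\iota$ be the law with $X$ uniform on $\mathcal X_d$, $Y\in\{\pm3\}$, and

$$g=\gamma U-\tau_\iota/2,\qquad \pi=1/2+\gamma V^\iota,\qquad \tau=\tau_\iota.$$

**Lemma A.6.** *Let $n_d=\lfloor c_*d^{3/2}L^6\rfloor$ for a small universal $c_*>0$. For $\iota=0,1$, form the uniform mixture of $(P_\zeta^\iota)^{\otimes n_d}$ over the retained seeds among the $2^d$ drawn. With probability tending to one, the two mixtures are defined and are at total variation distance at most $1/2$.*

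*Proof.* Write $n=n_d$. At a given point, each sum over $j\le r$ in (6) is a sum of independent signs whose squared coefficients add to $r\le L$. Hoeffding's inequality and a union bound show that a seed is discarded with probability at most $4d^{-4}$. The retained fraction therefore tends to one in probability.

Define the subprobability measures

$$\hat\mu_\iota=2^{-d}\sum_{e\text{ retained}}(P_{\zeta^{(e)}}^\iota)^{\otimes n},\qquad \mu_\iota=E\hat\mu_\iota,$$

where $\zeta^{(e)}$ is the $e$th seed and the expectation is over the seeds.

Take as a reference the law under which $X$, $A$ and $Y$ are independent and uniform. By (7), the density of $P_\zeta^\iota$ is within $C\gamma L$ of one. Its $n$-fold product thus has second moment at most

$$\exp(Cn\gamma^2L^2)\le\exp(Cc_*d)\le2^{d/2}.$$

Independence of the seeds and the Cauchy–Schwarz inequality give

$$E\|\hat\mu_\iota-\mu_\iota\|_1\le2^{-d/4}. \tag{16}$$

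It remains to compare $\mu_0$ and $\mu_1$. Condition on $\zeta_1,\ldots,\zeta_r$, which determine retention, and on the covariates. The covariates are distinct except with probability at most $n^2/N\le CL^{12}/d$. When they are distinct, averaging over $\zeta_{r+1}$ leaves the observations independent.

At a sampled point $x$, put

$$\bar g=\gamma\sum_{j\le r}(\Phi_j\zeta_j)(x),\qquad \bar\pi=\tfrac12+\gamma\sum_{j\le r}(-1)^j(\Phi_j\zeta_j)(x).$$

Averaging over the last sign gives

$$EA=\bar\pi,\qquad EY=\bar g+\tau_\iota(\bar\pi-\tfrac12),\qquad E(AY)=\bar\pi\bar g+\tfrac12\tau_\iota(\bar\pi-\tfrac12).$$

The four probabilities of $(A,Y)$ are affine in these moments and are bounded away from zero. Between $\iota=0$ and $\iota=1$, they differ by at most $C\gamma^3L$. The conditional Kullback–Leibler divergence of the whole sample is therefore at most

$$Cn\gamma^6L^2\le CL^{-16}.$$

Thus $\|\mu_0-\mu_1\|_1\to0$. Combine this with (16), and normalize by the retained fraction. □

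For every sufficiently large $d$, fix seeds satisfying both lemmas.

*Proof of part (ii).* The two mixtures of Lemma A.6 are supported on the two models. Their effects differ by $4\gamma^2/3$, so (8) gives

$$\mathcal R_{n_d}\ge\gamma^2/3\ge c\,n_d^{-1/3}(\log n_d)^{-6}.$$

The ratios of successive $n_d$ are bounded, and $\mathcal R_n$ is nonincreasing in $n$. The bound therefore holds for all large $n$.

*Proof of part (i).* We may assume $n\ge8$. Condition on the covariates. We claim that there is an orthogonal projection $R$ on $\mathbb R^n$ with

$$\operatorname{tr}R\ge n/8,\qquad |g^\top R\pi|\le C\sqrt n\quad\text{for all }g\in\mathcal G,\ \pi\in\Pi_\iota. \tag{17}$$

If there are at most $n/2$ distinct covariate values, project orthogonally to their indicators. Then $Rg=0$, and (17) holds.

Otherwise keep one observation for each distinct value, and let $R$ vanish on the discarded coordinates. Call $\mathcal X_d$ *large* if it contains at least $d$ of these values. On each large block use the projection of Lemma A.5. Pool all the remaining kept observations, and project them orthogonally to their constant vector. The resulting block-diagonal $R$ has $R\mathbf1=0$ and trace at least $n/4-1\ge n/8$.

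By bilinearity, it suffices to bound $\gamma^2U^\top RV^\iota$ for generators. There are three cases.

- If both generators come from the same large block, (14) and $\gamma^2=d^{-1/2}L^{-8}$ give the bound $C\sqrt n$.
- If both come from blocks that are not large, each has at most $\min(n,d)$ nonzero kept coordinates, for its own $d$. By (7), each scaled vector has norm at most $n^{1/4}$ on those coordinates, which gives the bound $\sqrt n$.
- In every other case the form is zero.

This proves (17).

Let $\tilde\tau_\iota=A^\top RY/(A^\top RA)$. This is the least-squares coefficient of $A$ after adjustment for the kernel of $R$. With $\epsilon=Y-g-\tau A$,

$$A^\top R(Y-\tau A)=\pi^\top Rg+(A-\pi)^\top Rg+A^\top R\epsilon.$$

Each term has second moment at most $Cn$, by (17), boundedness and conditional independence.

The denominator has mean at least $(3/16)\operatorname{tr}R$ and variance at most $C(\|R\|_F^2+\|R\pi\|^2)\le Cn$. It is therefore below a small fixed multiple of $n$ with probability at most $C/n$. After truncation, $E(\tilde\tau_\iota-\tau)^2\le C/n$. □

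### Proof of Corollary 3.3

The upper bound is Theorem 3.1 with $w_k=1/K$. Theorem 3.2, with one model repeated if necessary, gives the first term of the lower bound.

For the second term, we use a standard orthogonal mixture; compare Hu and Simchi-Levi (2026). Let $X$ be uniform on $\{\pm1\}^{K-1}$ and let $Y\in\{\pm3\}$. Put $a^2=c\min\{1,(\log K)/n\}$. Consider the $K$ models whose classes are the single pairs

$$(g,\pi)=(0,\tfrac12)\qquad\text{and}\qquad (g,\pi)=(ax_j+2a^2,\ \tfrac12+ax_j),\quad j<K.$$

Each is root-$n$ with a universal constant, since $g$ is known within it.

Take $\tau=0$ in the first model and $\tau=-4a^2$ in the others. All these laws have $EA=1/2$ and $EY=E(AY)=0$. The density of the $j$th alternative with respect to the first law therefore has the form $1+x_jz(A,Y)$, with $|z|\le Ca$. Distinct coordinates of $X$ are independent, so the uniform mixture of the alternatives has

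$$\chi^2\le\frac{\exp(Cna^2)-1}{K-1}\le\frac{K^{1/4}-1}{K-1}\le\frac14$$

for small $c$. By (8), the minimax risk is at least $a^2$. The larger of the two lower bounds is at least half their sum, which completes the proof. □
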